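# Unique Solvability Forces Lipschitz Continuity of the Solution Mapping Exactly on Polyhedral Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the closed convex cones and sets in a finite-dimensional space on which every linear transformation with the globally uniquely solvable (GUS) property has a Lipschitz continuous solution mapping. A cone has this feature if and only if it is polyhedral. On every other cone, some monotone rank-one perturbation of the identity is a counterexample. For affine variational inequalities over an arbitrary closed convex set, we give a necessary and sufficient condition in terms of the faces of the set, and some nonpolyhedral sets satisfy it. If the set is nonpolyhedral and semialgebraic, or more generally definable, the counterexample can be chosen to violate every Hölder estimate of exponent above $1/2$ at one point. The threshold $1/2$ is exact for monotone transformations on the second-order cone, and no such gap exists for general cones.

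## 1. Introduction

Let $\mathbb V$ be an $n$-dimensional real inner product space and $\mathcal K\subseteq\mathbb V$ a closed convex cone with dual cone $\mathcal K^*$. For a linear transformation $L$ on $\mathbb V$ and $q\in\mathbb V$, the linear complementarity problem over $\mathcal K$ asks for $x$ such that
$$x\in\mathcal K,\qquad Lx+q\in\mathcal K^*,\qquad\langle x,Lx+q\rangle=0.\tag{1.1}$$
It is the conic case of the affine variational inequality over a nonempty closed convex set $C$:
$$x\in C,\qquad\langle Lx+q,c-x\rangle\ge0\quad\text{for all }c\in C.\tag{1.2}$$
We write $\phi_L(q)$ for the solution set. The transformation $L$ has the *GUS-property* if $\phi_L(q)$ is a single point for every $q$. In that case $\phi_L$ is continuous, and it is Lipschitz continuous if, for some $\kappa$,
$$\|\phi_L(q)-\phi_L(q')\|\le\kappa\|q-q'\|\quad\text{for all }q,q'\in\mathbb V.\tag{1.3}$$

On the nonnegative orthant, the following statements are classically equivalent [2–4]:

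(i) the matrix of $L$ is a $P$-matrix;

(ii) $L$ has the GUS-property;

(iii) $\phi_L$ has nonempty values and is Lipschitz continuous.

The step from (ii) to (iii) turns a qualitative hypothesis into a quantitative stability estimate. It remains valid on all polyhedral sets [5, 6], and it has a local counterpart there [7].

Less is known for nonpolyhedral cones. Miao and Chen [1] gave sufficient conditions for (1.3) on symmetric cones, one of which assumes that the cone is polyhedral. Using results of Gowda and Song [8] and Balaji et al. [9], they also exhibited a Lyapunov transformation on the $2\times2$ semidefinite cone that satisfies (ii) but not (iii). For the second-order cone, Yang and Yuan [10] characterized the GUS-property, and Balaji and Palpandi [11] characterized Lipschitz continuity for special classes of matrices. All of these arguments use the algebra of a particular cone. On the other hand, Ma and Sun [12] recently extended another polyhedral theorem, the equivalence of the Aubin property and strong regularity, to all $C^2$-cone reducible sets. It is therefore natural to ask on which cones, and on which convex sets, (ii) still implies (iii).

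We answer both questions. Theorem 3.4 shows that the implication holds on a closed convex cone exactly when the cone is polyhedral. No smoothness, self-duality or facial assumption is made. Theorem 3.6 treats all closed convex sets. For a compact set the condition is that the projection onto the set be locally affine almost everywhere, and that the resulting affine pieces have a closed family of linear parts. Theorem 3.8 shows that on nonpolyhedral definable sets the failure is at least of square-root order. Section 4 shows that neither the exponent nor the definability hypothesis in that theorem can be improved.

The closest earlier result known to us is the theorem of Walkup and Wets [13] that polyhedra are the only closed convex sets whose parallel sections always vary in a Lipschitz manner. That theorem concerns set-valued feasibility mappings, whereas a counterexample here must have exactly one solution for every $q$. Example 3.7 shows that the two questions have different answers. We borrow the passage from local to global polyhedrality from Klee [14]. The proof of Lemma 3.5 adapts the method of Macbeath regions used by Ewald, Larman and Rogers [15].

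We use the following notation. The relative interior of a convex set $F$ is $\operatorname{ri}F$, and $\operatorname{par}F$ is the linear subspace parallel to its affine hull. The recession cone of $C$ is $C^\infty$. The orthogonal projection onto a subspace $E$ is $P_E$, and subspaces converge when their projections do. We write $|X|$ for Lebesgue measure and $\mathcal H^k$ for $k$-dimensional Hausdorff measure. A transformation $L$ is *monotone* if $\langle Lh,h\rangle\ge0$ for all $h$. The letter $M$ denotes positive constants that may change from line to line.

## 2. Preliminaries

Standard facts on convex sets, variational inequalities and Lipschitz mappings are taken from [16], [17] and [18], respectively.

Let $C$ be a nonempty closed convex set with metric projection $\Pi$. Define the inner normal cone and its graph by
$$N(x)=\{y:\langle y,c-x\rangle\ge0\text{ for all }c\in C\},\qquad\Gamma=\{(x,y):x\in C,\ y\in N(x)\}.$$
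The mappings $x(z)=\Pi(z)$ and $y(z)=\Pi(z)-z$ are nonexpansive. The mapping $z\mapsto(x(z),y(z))$ is a bijection of $\mathbb V$ onto $\Gamma$, with inverse $(x,y)\mapsto x-y$. At almost every $z$, $\Pi$ has a self-adjoint derivative with eigenvalues in $[0,1]$. Since $\langle y(z),\Pi(\cdot)\rangle$ is minimal at $z$, at such points we have
$$y(z)\perp\operatorname{range}\Pi'(z).\tag{2.1}$$

The *normal map* of $L$ is $\Phi_L(z)=Lx(z)-y(z)$. The solutions of (1.2) correspond bijectively, through $x=\Pi(z)$, to the solutions of $\Phi_L(z)=-q$. Hence $L$ has the GUS-property exactly when $\Phi_L$ is bijective. In that case $\Phi_L$ is a homeomorphism, by invariance of domain.

Faces are always nonempty. Every point of $C$ lies in the relative interior of exactly one face $F$. The cone $N(x)$ is the same for all $x\in\operatorname{ri}F$. We denote it by $N(F)$; it is orthogonal to $\operatorname{par}F$. The sets $\operatorname{ri}F-N(F)=\Pi^{-1}(\operatorname{ri}F)$ are pairwise disjoint.

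**Definition 2.1.** A face $F$ is *regular* if $\dim F+\dim N(F)=n$. Its *cell* is the open set $\operatorname{ri}F-\operatorname{ri}N(F)$. We put
$$\mathcal E=\{\operatorname{par}F:F\text{ is a regular face}\},$$
and let $Z$ be the complement of the union of all cells. A subspace $E$ is an *axis* of $C$ if $C$ lies within a bounded distance of $E$ and $C^\infty$ is a half-space of $E$.

The cells are open and disjoint, so there are only countably many regular faces. On the cell of $F$, with $E=\operatorname{par}F$, the normal map is affine with linear part
$$L_E=LP_E+I-P_E,\qquad\det L_E=\det(P_EL|_E).\tag{2.2}$$
A set has at most one axis, and a bounded set has none.

Our arguments compare three subsets of $\mathbb V\times\mathbb V$:
$$\begin{aligned}
\mathcal T&=\operatorname{cl}\{t(p-p'):t\in\mathbb R,\ p,p'\in\Gamma\},\\
\mathcal S&=\bigcup_{F}\ \operatorname{par}F\times\operatorname{span}N(F)\quad\text{(union over all faces)},\\
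\mathcal R&=\{(u,v):u\in C^\infty,\ u\perp v,\ \langle v,\cdot\rangle\text{ is bounded below on }C\}.
\end{aligned}$$
We write $\Gamma(C)$, $\mathcal T(C)$ and $\mathcal S(C)$ when the set has to be specified. Note that $\mathcal R\subseteq\Gamma(C^\infty)$.

**Lemma 2.2.** (a) *If $(u,v)\in\Gamma-\Gamma$, then $\langle u,v\rangle\le0$, and equality implies $(u,v)\in\mathcal S$.*

(b) *If $(u,v)\in\mathcal S$, there are $(x,y)\in\Gamma$ and $t>0$ with $x\pm tu\in C$, $y\pm tv\in N(x)$ and $(x+tu,y+tv)\in\Gamma$.*

*Proof.* Let $(u,v)=(x,y)-(x',y')$ with both pairs in $\Gamma$. Then
$$\langle u,v\rangle=-\langle y,x'-x\rangle-\langle y',x-x'\rangle\le0.$$
In the case of equality, both $y$ and $y'$ are normal at $(x+x')/2$. The face containing this midpoint in its relative interior contains $x$ and $x'$, which proves (a). For (b), take $x\in\operatorname{ri}F$, $y\in\operatorname{ri}N(F)$ and $t$ small. ∎

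The second part of the next lemma is an elementary instance of the radius theorems in [19].

**Lemma 2.3.** *Let $L$ have the GUS-property.*

(a) *If $(u,Lu)\in\mathcal T$ for some $u\ne0$, then $\phi_L$ is not Lipschitz continuous.*

(b) *$\phi_L$ is Lipschitz continuous if and only if all transformations near $L$ have the GUS-property.*

*Proof.* Any $(x,y),(x',y')\in\Gamma$ are the solutions for $q=y-Lx$ and $q'=y'-Lx'$, and
$$q-q'=(y-y')-L(x-x').$$
This gives (a).

If (1.3) holds and $\|L'-L\|<1/\kappa$, then $x\mapsto\phi_L(q+(L'-L)x)$ is a contraction. Its fixed points are the solutions for $L'$, so $L'$ has the GUS-property. If (1.3) fails for every $\kappa$, the ratio $\|q-q'\|/\|x-x'\|$ can be made arbitrarily small. An arbitrarily small rank-one perturbation $L'$ then satisfies $L'(x-x')=y-y'$, so that $x$ and $x'$ solve the same problem for $L'$. ∎

All our counterexamples have the following form.

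**Lemma 2.4.** *Let $u\ne0$, $u\perp v$ and $(u,v)\notin\mathcal S\cup\mathcal R\cup(-\mathcal R)$. Then*
$$Lh=h+\frac{\langle u+v,h\rangle}{\|u\|^2}\,(v-u)\tag{2.3}$$
*is monotone, satisfies $Lu=v$, and has the GUS-property. If also $(u,v)\in\mathcal T$, then $\phi_L$ is not Lipschitz continuous.*

*Proof.* Direct calculation gives $Lu=v$, $L^Tu=-v$ and
$$\langle Lh,h\rangle=\|h\|^2+\frac{\langle v,h\rangle^2-\langle u,h\rangle^2}{\|u\|^2}.$$
This is nonnegative and vanishes only for $h\in\mathbb Ru$. If $h$ is the difference of two solutions for the same $q$, Lemma 2.2(a) gives $h\in\mathbb Ru$ and $(h,Lh)\in\mathcal S$. Since $\mathcal S$ is a union of subspaces, $h=0$.

To prove existence, let $x_\varepsilon$ solve (1.2) for the strongly monotone transformation $L+\varepsilon I$. Every cluster point as $\varepsilon\downarrow0$ is a solution for $L$. If there is none, then $\|x_\varepsilon\|\to\infty$, and $x_\varepsilon/\|x_\varepsilon\|\to d\in C^\infty$ along a sequence. By monotonicity, $\langle(L+\varepsilon I)c+q,c-x_\varepsilon\rangle\ge0$ for $c\in C$. Therefore
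$$\langle Lc+q,d\rangle\le0\quad\text{for all }c\in C.$$
Replacing $c$ by $c+sd$ and letting $s\to\infty$ gives $\langle Ld,d\rangle\le0$. Thus $d=\sigma u/\|u\|$ with $\sigma=\pm1$. Since $L^Tu=-v$, the displayed inequality says that $\langle\sigma v,\cdot\rangle$ is bounded below on $C$. Hence $\sigma(u,v)\in\mathcal R$, a contradiction.

The last assertion follows from Lemma 2.3(a). ∎

Finally, *definable* means definable in a fixed o-minimal expansion of the real field. Semialgebraic sets are definable, and so are the exponential and power cones in a suitable structure. We use three facts from [20, 21]:

(i) a definable equivalence relation has a definable set of representatives;

(ii) a definable family of $k$-dimensional sets, indexed by a $j$-dimensional set, has a total space of dimension $j+k$, and definable mappings do not raise dimension;

(iii) the domain of a definable mapping splits into finitely many connected definable pieces, compatibly with any finitely many given definable sets, so that the mapping is $C^2$ on each open piece and the other pieces are nowhere dense.

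## 3. Main Results

We begin with cones. For a closed convex cone $\mathcal K$ we have $N(x)=\mathcal K^*\cap x^\perp$, and $\Gamma$ is the complementarity set
$$\{(x,y)\in\mathcal K\times\mathcal K^*:x\perp y\}.$$
Moreover, $\mathcal T=\operatorname{cl}(\Gamma-\Gamma)$ and $\mathcal R=\Gamma\subseteq\mathcal S$. By Lemma 2.2, $\mathcal S$ consists exactly of the orthogonal pairs in $\Gamma-\Gamma$.

We say that $\mathcal K$ has *property* (S) if every $(u,v)\in\mathcal T$ with $u\perp v$ belongs to $\mathcal S$. By the description just given, $\mathcal K$ has property (S) if and only if $\mathcal K^*$ does. Each face $F$ is regarded as a cone in $\mathbb V$, with its dual $F^*$ taken in $\mathbb V$. Recall that $F=\mathcal K\cap\operatorname{span}F$.

The first lemma is a form of Zarantonello's formula for the directional derivative of a projection [22].

**Lemma 3.1.** *If $y\in\mathcal K^*$ and $F=\mathcal K\cap y^\perp$, then $\mathcal T(F)\subseteq\mathcal T(\mathcal K)$.*

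*Proof.* Let $(a,b)\in\Gamma(F)$. For $t>0$, let $(x_t,y_t)\in\Gamma(\mathcal K)$ satisfy $x_t-y_t=t(a-b)-y$. Put $a_t=x_t/t$ and $b_t=(y_t-y)/t$. These vectors are bounded, by nonexpansiveness, and they satisfy
$$a_t-b_t=a-b,\qquad\langle a_t,y\rangle+t\langle a_t,b_t\rangle=0.$$

Let $(a',b')$ be a cluster point as $t\downarrow0$. The second identity gives $a'\in F$. It also gives $\langle a',b'\rangle\le0$, because $\langle a_t,y\rangle\ge0$. Furthermore $b'\in F^*$, because $\langle c,b_t\rangle=\langle c,y_t\rangle/t\ge0$ for $c\in F$. Thus $(a',b')\in\Gamma(F)$ and $a'-b'=a-b$, which forces $(a',b')=(a,b)$.

We have shown that $(x_t,y_t)=(0,y)+t(a,b)+o(t)$. Subtracting two such expansions proves the lemma. ∎

**Lemma 3.2.** *If $\mathcal K$ has property* (S)*, then every face of $\mathcal K$ is exposed, is regular, and has property* (S)*.*

*Proof.* Let $F$ be a face. Choose $x\in\operatorname{ri}F$ and $y\in\operatorname{ri}N(F)$, and put $\hat F=\mathcal K\cap y^\perp\supseteq F$. Since $y\in\operatorname{ri}N(F)$, we have $N(F)\perp\hat F$.

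Let $v\in\hat F^*\cap x^\perp$. By Lemma 3.1 and property (S), there is a face $G$ of $\mathcal K$ with $x\in\operatorname{span}G$ and $v\in\operatorname{span}N(G)$. Then $x\in G$, so $N(G)\subseteq N(F)$. Hence
$$\hat F^*\cap x^\perp\subseteq\operatorname{span}N(F)\subseteq\hat F^\perp.\tag{3.1}$$
So no hyperplane properly supports $\hat F$ at $x$. This means that $x\in\operatorname{ri}\hat F$, and therefore $F=\hat F$. Now (3.1) reads $\operatorname{span}N(F)=F^\perp$. Every face is thus exposed and regular. In particular, $\mathcal K$ has only countably many faces.

Next, let $(u,v)\in\mathcal T(F)$ with $u\perp v$; note that $u\in\operatorname{span}F$. For every $w\in F^\perp$, the pair $(u,v+w)$ is orthogonal and lies in $\mathcal T(F)\subseteq\mathcal T(\mathcal K)$. Hence there is a face $G$ of $\mathcal K$, depending on $w$, with
$$u\in\operatorname{span}G,\qquad v+w\in G^\perp.$$
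An affine space is not a countable union of proper affine subspaces, so a single face $G$ serves for all $w$. Then $F^\perp\subseteq G^\perp$, and so $G\subseteq\mathcal K\cap\operatorname{span}F=F$. Thus $G$ is a face of $F$. Finally,
$$v\in G^\perp=\operatorname{span}(\mathcal K^*\cap G^\perp)\subseteq\operatorname{span}(F^*\cap G^\perp),$$
so $(u,v)\in\mathcal S(F)$. ∎

**Lemma 3.3.** *A closed convex cone with property* (S) *is polyhedral.*

*Proof.* Let $\ell=\mathcal K\cap(-\mathcal K)$ and $d(\mathcal K)=\dim\mathcal K-\dim\ell$. We use induction on $d(\mathcal K)$; the case $d(\mathcal K)=0$ is trivial. We have $d(\mathcal K^*)=d(\mathcal K)$, and $d$ is smaller on proper faces. By Lemma 3.2 applied to $\mathcal K^*$, every proper face of $\mathcal K^*$ is therefore polyhedral.

Fix $x\in\mathcal K\setminus\ell$, and let $F$ be the face with $x\in\operatorname{ri}F$. Then $N=N(x)$ is a proper face of $\mathcal K^*$, hence polyhedral. Since $F$ is regular, $N^\perp=\operatorname{span}F$.

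Let $N_1,\dots,N_m$ be the facets of $N$. Each is a regular face of $\mathcal K^*$, so $\mathcal K\cap N_j^\perp$ spans $N_j^\perp$. We may thus choose $c_j\in\mathcal K\cap N_j^\perp$ outside $N^\perp$. The inequalities $\langle c_j,\cdot\rangle\ge0$ describe $N$ within its span, and consequently
$$\mathcal K\subseteq N^*=\operatorname{span}F+\operatorname{cone}\{c_1,\dots,c_m\}.$$

For $c\in\mathcal K$ we have $c-x\in N^*$. By Carathéodory's theorem,
$$c=x+f+\sum_j\lambda_jc_j,\qquad f\in\operatorname{span}F,\quad\lambda_j\ge0,\quad\|f\|\le M\|c-x\|.$$
Choose a polytope in $F$ that is a relative neighborhood of $x$. Together with the $c_j$, it generates a polyhedral cone $\mathcal K_x\subseteq\mathcal K$ that contains all points of $\mathcal K$ near $x$.

Finitely many cones $\mathcal K_x$ cover the compact set of unit vectors in $\mathcal K\cap\ell^\perp$. Together with $\ell$, they generate $\mathcal K$. ∎

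**Theorem 3.4.** *For a closed convex cone $\mathcal K\subseteq\mathbb V$, the following statements are equivalent:*

(a) *$\mathcal K$ is polyhedral;*

(b) *every linear transformation with the GUS-property on $\mathcal K$ has a Lipschitz continuous solution mapping;*

(c) *every monotone $L$ with $\operatorname{rank}(L-I)\le1$ and the GUS-property on $\mathcal K$ has a Lipschitz continuous solution mapping;*

(d) *the linear transformations with the GUS-property on $\mathcal K$ form an open set;*

(e) *the difference set $\Gamma-\Gamma$ of the complementarity set is closed.*

*Proof.* (a)⇒(b) This is classical [5, 6]. The normal map is a piecewise linear homeomorphism with finitely many pieces, and so is its inverse.

(b)⇔(d) This is Lemma 2.3(b).

(b)⇒(c) This is trivial.

(c)⇒(a) Let $(u,v)\in\mathcal T$ with $u\perp v$. If $u=0$, then $v\in\operatorname{span}\mathcal K^*$, so $(u,v)\in\mathcal S$. If $u\ne0$, then $(u,v)\in\mathcal S$ by (c) and Lemma 2.4, because $\pm\mathcal R\subseteq\mathcal S$. Thus $\mathcal K$ has property (S), and Lemma 3.3 applies.

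(a)⇒(e) The set $\Gamma-\Gamma$ is a finite union of polyhedral cones.

(e)⇒(a) Property (S) holds by Lemma 2.2(a), and Lemma 3.3 applies again. ∎

We now turn to a general closed convex set $C$. In Lemma 3.2, the relation $x\in\operatorname{span}G$ forced the face $G$ to contain $x$. This localization is lost for general sets, because distant faces may be parallel. We replace it by a bound on the size of $\mathcal S$.

**Lemma 3.5.** *For every nonempty closed convex set $C$, the set $\mathcal S$ is contained in a countable union of compact sets of finite $\mathcal H^n$-measure. If $|Z|=0$, then*
$$\mathcal H^n\Big(\mathcal S\setminus\bigcup_{E\in\mathcal E}E\times E^\perp\Big)=0.\tag{3.2}$$

*Proof.* The functions $f(z)=\frac12\operatorname{dist}(z,C)^2$ and $g(z)=\frac12\|z\|^2-f(z)$ are convex, with gradients $-y(z)$ and $x(z)$. Write
$$\Delta_uf(z)=f(z+u)+f(z-u)-2f(z)\ge0.$$
Since $f+g$ is quadratic, we have $\Delta_uf+\Delta_ug=\|u\|^2$ and $\Delta_u\Delta_v(f+g)=0$. The latter identity can be written as
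$$\Delta_uf(z+v)+\Delta_uf(z-v)+\Delta_vg(z+u)+\Delta_vg(z-u)=2\Delta_uf(z)+2\Delta_vg(z),\tag{3.3}$$
in which every term is nonnegative.

For $0\le r\le1$, define the compact, convex, centrally symmetric sets
$$A_r(z)=\{u:\|u\|\le1,\ \Delta_uf(z)\le r^2\},\qquad B_r(z)=\{v:\|v\|\le1,\ \Delta_vg(z)\le r^2\}.$$
Both contain the ball of radius $r$, and their intersection lies in the ball of radius $\sqrt2\,r$.

A differentiable convex function is affine on a segment exactly when its gradient is constant there. Hence, with $x=x(z)$ and $y=y(z)$,
$$A_0(z)=\{u:\|u\|\le1,\ x\pm u\in C\},\qquad B_0(z)=\{v:\|v\|\le1,\ y\pm v\in N(x)\}.$$
In particular,
$$z\notin Z\iff A_0(z)+B_0(z)\text{ spans }\mathbb V.\tag{3.4}$$

*Step 1: comparison at nearby points.* Fix $r$ and omit the subscript. Let $z'=z+a/2$ with $a\in A(z)$.

For $u\in A(z)$, subtract from $f$ its affine tangent function at $z$, so that $f\ge0=f(z)$. Convexity then gives
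$$\Delta_{u/2}f(z')\le f(z+a)+\tfrac12\Delta_uf(z)\le\tfrac32r^2.$$
For $v\in B(z)$, identity (3.3) with $u=a/2$ gives $\Delta_vg(z')\le4r^2$. Since $\Delta_{tu}\le t\Delta_u$ for convex functions and $0\le t\le1$, we obtain
$$\tfrac14A(z)\subseteq A(z'),\qquad\tfrac14B(z)\subseteq B(z').$$
By symmetry, the same inclusions hold for $z'\in z+\frac12B(z)$.

If $z'\in z+\frac18A(z)$, then $z\in z'+\frac12A(z')$, so the inclusions also hold with $z$ and $z'$ interchanged. The same is true for $z'\in z+\frac18B(z)$. Put $W_r(z)=\frac1{32}(A(z)+B(z))$. Combining two such moves gives, for $z'\in z+W_r(z)$,
$$\tfrac1{16}A(z)\subseteq A(z')\subseteq16A(z),\qquad\tfrac1{16}B(z)\subseteq B(z')\subseteq16B(z).\tag{3.5}$$

*Step 2: covering.* For a compact set $X\subseteq\mathbb V$, define the compact sets
$$\Sigma(X)=\bigcup_{z\in X}A_0(z)\times B_0(z),\qquad X_r=\bigcup_{z\in X}(z+W_r(z)).$$
Fix $r>0$ and choose a maximal family of disjoint sets $z_i+W_r(z_i)$ with $z_i\in X$. This family is finite. Write $A_i=A_r(z_i)$ and $B_i=B_r(z_i)$.

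By maximality and (3.5), every $z\in X$ satisfies $A_r(z)\times B_r(z)\subseteq256(A_i\times B_i)$ for some $i$. The $r$-neighborhood of $\Sigma(X)$ is therefore covered by the sets $512(A_i\times B_i)$.

By the Brunn–Minkowski inequality and central symmetry, $|A_i\cap(w-B_i)|$ is largest at $w=0$. Thus
$$|A_i||B_i|=\int_{A_i+B_i}|A_i\cap(w-B_i)|\,dw\le|A_i+B_i|\,|A_i\cap B_i|\le Mr^n|W_r(z_i)|.$$
So the $r$-neighborhood of $\Sigma(X)$ has $2n$-dimensional volume at most $Mr^n|X_r|$, where $M$ depends only on $n$. Consequently $\Sigma(X)$ can be covered by at most $Mr^{-n}|X_r|$ balls of radius $2r$. As $r\downarrow0$, the sets $X_r$ decrease to $X_0$, and we obtain
$$\mathcal H^n(\Sigma(X))\le M|X_0|<\infty.\tag{3.6}$$

*Step 3: conclusion.* By Lemma 2.2(b), each $(u,v)\in\mathcal S$ lies in $m(A_0(z)\times B_0(z))$ for some $z$ and some positive integer $m$. Applying (3.6) to closed balls proves the first assertion.

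If this point $z$ lies in a cell, then $(u,v)\in E\times E^\perp$ for some $E\in\mathcal E$. If $X\subseteq Z$ is compact, then $X_0\subseteq Z$, by (3.4) and (3.5) with $r=0$. Hence $|Z|=0$ implies $\mathcal H^n(\Sigma(X))=0$. Since $Z$ is closed, (3.2) follows. ∎

**Theorem 3.6.** *For a nonempty closed convex set $C\subseteq\mathbb V$, the following statements are equivalent:*

(a) *every linear transformation with the GUS-property on $C$ has a Lipschitz continuous solution mapping;*

(b) *the same holds for every monotone $L$ with $\operatorname{rank}(L-I)\le1$ and the GUS-property on $C$;*

(c) *$|Z|=0$, and every subspace in $\operatorname{cl}\mathcal E\setminus\mathcal E$ is an axis of $C$.*

*For bounded $C$, statement* (c) *says that $|Z|=0$ and that $\mathcal E$ is closed.*

*Proof.* (c)⇒(a) Let $L$ have the GUS-property. Since $\Phi_L$ is injective, $L_E$ is invertible for every $E\in\mathcal E$.

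Suppose that $E$ is an axis and $L_E$ is singular. By (2.2), there is a nonzero $d\in E$ with $L^Td\perp E$. After a change of sign, $d\in C^\infty$. Every solution $x$ of (1.2) then satisfies $\langle Lx+q,d\rangle\ge0$, whereas $\langle Lx,d\rangle=\langle x,L^Td\rangle$ is bounded on $C$. So there is no solution for $q=-sd$ with $s$ large, a contradiction.

Thus $L_E$ is invertible on the compact set $\operatorname{cl}\mathcal E$, and $\|L_E^{-1}\|\le\kappa$ there for some $\kappa$.

Fix a nonzero vector $e$. Apply the coarea formula to $P_{e^\perp}\Phi_L$ on the null set $Z$. It shows that, for almost every line parallel to $e$, the preimage of the line under $\Phi_L$ meets $Z$ in an $\mathcal H^1$-null set. The preimage of a segment $[q,q']$ on such a line is an arc. On each cell $\Phi_L$ is affine, and the images of the cells are disjoint. The arc therefore has $\mathcal H^1$-measure at most $\kappa\|q-q'\|$, and so
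$$\|\Phi_L^{-1}(q)-\Phi_L^{-1}(q')\|\le\kappa\|q-q'\|.$$
By continuity this holds for all $q,q'$, and (1.3) follows.

(a)⇒(b) This is trivial.

(b)⇒(c) Let $D$ be the set of points at which $\Pi$ has a self-adjoint derivative. Let $\mathcal F$ be the closure of the family $\{\operatorname{range}\Pi'(z):z\in D\}$. It is compact and contains $\mathcal E$.

*Step 1: $\mathcal F$ is countable.* Let $z\in D$, $J=\Pi'(z)$ and $E=\operatorname{range}J$. Then $(Jw,(J-I)w)\in\mathcal T$ for every $w$. The sets $\Gamma$ and $\mathcal T$ are invariant under multiplication of the second component by $\lambda>0$. Taking $w=w_1-w_0/\lambda$ with $w_0\in E^\perp=\ker J$, we get
$$(Jw_1,\ \lambda(J-I)w_1+w_0)\in\mathcal T.$$
Letting $\lambda\downarrow0$ shows that $E\times E^\perp\subseteq\mathcal T$. By closedness, this holds for all $E\in\mathcal F$. Lemma 2.4 and (b) now give
$$(E\setminus\{0\})\times E^\perp\subseteq\mathcal S\cup\mathcal R\cup(-\mathcal R)\quad\text{for all }E\in\mathcal F.\tag{3.7}$$

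The right side has $\sigma$-finite $\mathcal H^n$-measure. For $\mathcal S$ this is Lemma 3.5, and $\mathcal R$ is contained in $\Gamma(C^\infty)$, a Lipschitz image of $\mathbb V$. The spaces $E\times E^\perp$ are $n$-dimensional, and distinct ones intersect in $\mathcal H^n$-null sets. Hence $\mathcal F$ is countable.

*Step 2: $|Z|=0$.* For $E'\in\mathcal F$, the Lipschitz mapping $P_{E'}y(\cdot)$ has zero derivative almost everywhere on its zero set. At such a point $P_{E'}\Pi'(z)=P_{E'}$. Since $\mathcal F$ is countable, almost every $z\in D$ has the property
$$E'\in\mathcal F,\quad y(z)\perp E'\quad\Longrightarrow\quad E'\subseteq\operatorname{range}\Pi'(z).\tag{3.8}$$

Fix $E\in\mathcal F$ and put $D_E=\{z\in D:\operatorname{range}\Pi'(z)=E\}$. By (2.1), $y(D_E)\subseteq E^\perp$. By the theorems of Fubini and Lebesgue, almost every $z\in D_E$ satisfies (3.8) and is a density point of both slices $D_E\cap(z+E)$ and $D_E\cap(z+E^\perp)$. Fix such a point $z$, and put $x=x(z)$ and $y=y(z)$. We show that $z\notin Z$.

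For $z'\in D_E\cap(z+E)$ we have $z'-z\perp y(z')-y$. Hence, by Lemma 2.2(a),
$$\|y(z')-y\|^2=\langle x(z')-x,\ y(z')-y\rangle\le0.$$
So $x+(z'-z)=x(z')\in C$. By density and convexity, $C$ contains a neighborhood of $x$ in $x+E$.

We claim next that $x(z')=x$ for all $z'\in D_E\cap(z+E^\perp)$ near $z$. Otherwise there are $z_k\to z$ in this slice such that $x_k=x(z_k)\ne x$. Put
$$y_k=y(z_k),\qquad s_k=\|x_k-x\|,\qquad\lambda_k=\frac{s_k}{\|y_k-y\|+1/k}.$$
Observe that $x_k-x=(z_k-z)+(y_k-y)\in E^\perp$.

The segment from $x-\lambda_ky$ to $x_k-\lambda_ky_k$ has length at most $2s_k$, and its endpoints project to $x$ and $x_k$. On its $s_k$-neighborhood $U_k$ we have
$$\|y(\cdot)/\lambda_k-y\|\le3s_k/\lambda_k\longrightarrow0.$$
By (2.1), every limit of subspaces $\operatorname{range}\Pi'(z_k')$ with $z_k'\in U_k\cap D$ is orthogonal to $y$. By (3.8), every such limit is contained in $E$. Compactness of $\mathcal F$ therefore gives $\|P_{E^\perp}\Pi'\|\le\varepsilon_k$ almost everywhere on $U_k$, with $\varepsilon_k\to0$. Since $U_k$ is convex,
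$$s_k=\|P_{E^\perp}(x_k-x)\|\le2\varepsilon_ks_k,$$
which is impossible for large $k$. This proves the claim.

By density and convexity again, $N(x)$ contains a neighborhood of $y$ in $E^\perp$. Now (3.4) gives $z\notin Z$. The countably many sets $D_E$ cover almost all of $\mathbb V$, so $|Z|=0$.

*Step 3: limits of $\mathcal E$.* Let $E\in\operatorname{cl}\mathcal E\setminus\mathcal E$. Then $E\in\mathcal F$. Also $E\ne\{0\}$, because $\{0\}$ is isolated among subspaces. By (3.2) and the countability of $\mathcal E$, the set $\mathcal S$ meets $E\times E^\perp$ in a null set. By (3.7), the set $\mathcal R\cup(-\mathcal R)$ therefore covers almost all of $E\times E^\perp$.

We have $\mathcal R\cap(E\times E^\perp)=P\times Q$, where
$$P=C^\infty\cap E,\qquad Q=\{v\in E^\perp:\langle v,\cdot\rangle\text{ is bounded below on }C\}$$
are convex cones. So the closure of $P\times Q$ is either $E\times E^\perp$ or a half-space of it.

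Suppose that $P=E$. Then $C=E+(C\cap E^\perp)$, and every $v$ in the interior of $Q$ relative to $E^\perp$ attains its minimum on $C$. For all these $v$ we get $E\times\{v\}\subseteq\mathcal S$. This contradicts the fact that $\mathcal S\cap(E\times E^\perp)$ is null.

Hence $P$ is a half-space of $E$ and $Q=E^\perp$. The latter means that $C$ lies within a bounded distance of $E$. It follows that $C^\infty=P$, so $E$ is an axis. ∎

**Example 3.7.** Choose numbers $h_k$ with $0<h_{k+1}<h_k/8$ for $k\ge0$. Let $B\subset\mathbb R^2$ be the convex hull of the points
$$b_{-1}=(-1,0),\qquad b_\infty=(0,0),\qquad b_k=(2^{-k},h_k)\quad(k\ge0).\tag{3.9}$$
All these points are extreme, so $B$ is compact and nonpolyhedral. Every face except $\{b_\infty\}$ is regular, and $|Z|=0$. The directions of the edges accumulate only at the horizontal direction, which is that of the edge $[b_{-1},b_\infty]$. Thus $\mathcal E$ is closed, and the GUS-property implies Lipschitz continuity on $B$. So Theorem 3.4 does not extend from cones to convex sets.

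The exception for an axis also occurs. Take the epigraph of a convex, locally piecewise linear function on $(-1,1)$ that tends to $+\infty$ at both ends. It satisfies (c), and $\operatorname{cl}\mathcal E\setminus\mathcal E$ consists of the vertical line.

For the sets met in applications, the failure is quantitative and occurs at a single point.

**Theorem 3.8.** *Let $C$ be a definable closed convex set that is not polyhedral. Then there are a monotone transformation $L$ with $\operatorname{rank}(L-I)=1$ and the GUS-property, a point $\bar q$, and $\gamma>0$ such that*
$$\|\phi_L(q_k)-\phi_L(\bar q)\|\ge\gamma\|q_k-\bar q\|^{1/2}$$
*for some sequence $q_k\to\bar q$ with $q_k\ne\bar q$.*

*Proof.* We first show that $\dim\mathcal S\le n$. Consider the faces with $\dim F=j$ and $\dim N(F)=k$, and choose definably one relative interior point in each. Let $m$ be the dimension of this set of representatives. The sets $\operatorname{ri}F-N(F)$ are disjoint and have dimension $j+k$, so $m+j+k\le n$. The corresponding part of $\mathcal S$ has dimension at most $m+j+k$. The sets $\pm\Gamma(C^\infty)$ and $\{0\}\times\mathbb V$ also have dimension $n$.

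Next, there are finitely many connected open sets, with dense union, on each of which $\Pi$ is $C^2$ and the ranks of $\Pi'$ and $I-\Pi'$ are constant. The sum of these ranks is at least $n$, with equality exactly when $\Pi'$ is an orthogonal projection.

Suppose that equality holds on all these sets. On each of them $2\Pi-I$ is a local isometry, hence affine. Then $\Pi$ is a continuous selection of finitely many affine mappings. So $C=\Pi(\mathbb V)$ is a convex finite union of polyhedra, and hence a polyhedron, contrary to the hypothesis.

Thus on one of these sets, say $U$, we have $\operatorname{rank}\Pi'=j$ and $\operatorname{rank}(I-\Pi')=k$ with $j+k>n$. Consider
$$\mathcal O=\{(\Pi'(z)w,\ y(z)):z\in U,\ w\in\mathbb V\}.$$
Its projection onto the second factor has dimension $k$, and the fibers have dimension at least $j$. Hence $\dim\mathcal O>n$. We can therefore choose $(u,v)=(\Pi'(z)w,y(z))\in\mathcal O$ with $u\ne0$ and $(u,v)\notin\mathcal S\cup\mathcal R\cup(-\mathcal R)$. By (2.1), $u\perp v$. Let $L$ be given by (2.3).

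Put $x=x(z)$, and for small $t>0$ put
$$x_t=x(z+tw)=x+tu+O(t^2),\qquad y_t=y(z+tw)=v+O(t).$$
Both $(x,0)$ and $(x_t,ty_t)$ belong to $\Gamma$. So $x$ and $x_t$ are the solutions for $\bar q=-Lx$ and $q_t=ty_t-Lx_t$. Since $Lu=v$,
$$q_t-\bar q=t(y_t-v)-L(x_t-x-tu)=O(t^2),$$
while $\|x_t-x\|\ge t\|u\|/2$ for small $t$. Uniqueness of solutions gives $q_t\ne\bar q$. ∎

Symmetric cones are semialgebraic, and the polyhedral ones are isomorphic to orthants. This gives the following converse to the polyhedral case of [1, Corollary 3.4].

**Corollary 3.9.** *On every symmetric cone not isomorphic to an orthant, some monotone linear transformation has the GUS-property but a solution mapping that is not locally Hölder continuous with any exponent greater than $1/2$.*

## 4. Two Special Cones

The two results of this section test the sharpness of Theorem 3.8. The first shows that its exponent cannot be lowered.

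**Theorem 4.1.** *Let $\mathcal K=\{(p_0,\bar p):p_0\ge\|\bar p\|\}\subset\mathbb R^n$ with $n\ge3$. If $L$ is monotone and has the GUS-property on $\mathcal K$, then $\phi_L$ is Hölder continuous with exponent $1/2$ on bounded sets.*

*Proof.* Let $(x,y)$ and $(x',y')$ range over a bounded subset of $\Gamma$. Put
$$u=x-x',\quad v=y-y',\quad X=x+x',\quad Y=y+y',\quad\beta=\langle X,Y\rangle=-\langle u,v\rangle.$$
Write $Y=\mu b+\nu a$ with $\mu\ge\nu\ge0$, where $a=(1,-e)/\sqrt2$, $b=(1,e)/\sqrt2$ and $\|e\|=1$.

Every $p\in\mathcal K$ satisfies $\operatorname{dist}(p,\mathbb Ra)^2\le3\|p\|\langle p,b\rangle$, and likewise with $a$ and $b$ interchanged. If $u,v\ne0$, then
$$\langle X,b\rangle\le\frac\beta\mu\le\frac{\sqrt2\,\beta}{\|v\|},\qquad\langle Y,a\rangle=\nu\le\frac{\beta}{\|X\|}\le\frac\beta{\|u\|}.$$
Consequently,
$$\operatorname{dist}\big((u,v),\ \mathbb Ra\times\mathbb Rb\big)^2\le\frac{M\beta}{\min(\|u\|,\|v\|)}.\tag{4.1}$$

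If the assertion fails, there are bounded sequences $q,q'$ whose solutions satisfy $u\ne0$ and $\|q-q'\|=o(\|u\|^2)$. Since $v=Lu+q-q'$, we have
$$\langle Lu,u\rangle+\beta=o(\|u\|^3),$$
and both terms on the left are nonnegative. Along a subsequence, $(u,v)/\|u\|\to(\bar u,L\bar u)$.

If $L\bar u=0$, this pair lies in $\mathcal S$. Otherwise, (4.1) shows that it lies in a space $\mathbb Ra\times\mathbb Rb\subseteq\mathcal S$. In either case Lemma 2.2(b) produces two distinct solutions of one problem, a contradiction. ∎

The second result shows that, without definability, the failure in Theorem 3.4 can be arbitrarily mild. We use Robinson's theorem [5]: on a polyhedral set, $\Phi_L$ is a homeomorphism if the determinants $\det L_E$, $E\in\mathcal E$, are all positive.

**Theorem 4.2.** *Let $\omega:(0,1]\to(0,\infty)$ be nondecreasing, with $\omega(t)/t\to\infty$ as $t\downarrow0$. There is a nonpolyhedral closed convex cone $\mathcal K\subset\mathbb R^3$ such that every linear transformation $L$ with the GUS-property on $\mathcal K$ satisfies, for some constant $M_L$,*
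$$\|\phi_L(q)-\phi_L(q')\|\le M_L\,\omega(\|q-q'\|)\quad\text{for all distinct }q,q'\text{ of norm at most }1/2.$$

*Proof.* In (3.9), choose the numbers $h_k<1$ so small that $\omega(t)\ge4^{k+1}t$ for $t\le\sqrt{h_k}$. Let $\mathcal K$ be the cone generated by $B\times\{1\}$, and put $a_k=(b_k,1)$.

Let $L$ have the GUS-property on $\mathcal K$. The homeomorphism $\Phi_L$ is the identity on $-\mathcal K^*$, so it preserves orientation. Hence $\det L_E>0$ for every $E\in\mathcal E$. In particular, $\langle La_k,a_k\rangle>0$ for every finite $k\ge-1$.

The polynomial $s\mapsto\langle L(s,0,1),(s,0,1)\rangle$ has degree at most two and is positive at $s=-1$. Its absolute value at $s=2^{-k}$ is therefore at least a constant times $4^{-k}$ for large $k$. Since $h_k=o(4^{-k})$, it follows that
$$\langle La_k,a_k\rangle\ge4^{-k}/M\quad\text{for all }k\ge0.$$

Let $\mathcal K_m=\operatorname{cone}\{a_{-1},a_0,\dots,a_m\}$. Its two-dimensional faces are faces of $\mathcal K$, except for $\operatorname{cone}\{a_{-1},a_m\}$. The spans of all these faces accumulate only at $\operatorname{span}\{a_{-1},a_\infty\}$, which belongs to $\mathcal E$. Thus, for large $m$, all determinants (2.2) for $\mathcal K_m$ are at least $4^{-m}/M$. By Robinson's theorem, the normal map for $\mathcal K_m$ is a piecewise linear homeomorphism. Its inverse has Lipschitz constant at most $M4^m$.

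We have $\mathcal K_m\subseteq\mathcal K$, and each $x\in\mathcal K$ is within $Mh_m\|x\|$ of $\mathcal K_m$. Hence
$$\|\Pi_{\mathcal K}(z)-\Pi_{\mathcal K_m}(z)\|^2\le\operatorname{dist}(z,\mathcal K_m)^2-\operatorname{dist}(z,\mathcal K)^2\le Mh_m\|z\|^2.$$
For $\|q\|,\|q'\|\le1/2$, the points $z=\Phi_L^{-1}(-q)$ and $z'=\Phi_L^{-1}(-q')$ stay in a bounded set. Comparing the two normal maps gives
$$\|z-z'\|\le M4^m\big(\|q-q'\|+\sqrt{h_m}\big)\quad\text{for all large }m.$$

If $\delta=\|q-q'\|$ is small, choose $m$ with $\sqrt{h_m}\le\delta<\sqrt{h_{m-1}}$. Then $\|z-z'\|\le2M4^m\delta\le2M\omega(\delta)$. For $\delta$ bounded away from zero, the estimate follows from boundedness. ∎

## 5. Concluding Remarks

For linear transformations in finite dimensions, we have identified all closed convex sets on which unique solvability implies Lipschitz continuity of the solution mapping. Among cones, and among definable sets, these are exactly the polyhedral ones. Other examples exist, and Theorem 3.6 describes them through their regular faces. In every case it is enough to test monotone rank-one perturbations of the identity. So, on a nonpolyhedral cone, a general Lipschitz theorem needs a hypothesis beyond unique solvability and monotonicity, such as those in [1].

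We have proved failure of a Lipschitz estimate at a fixed point $\bar q$ only for definable sets. We do not determine here which other sets admit such a pointwise failure.
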